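# The Memory Cost of Predicting Weak Parameter Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kinetic predictor of Ding, Zhou and Tarokh follows a piecewise linear parameter flow by keeping one weight for every candidate flow. We study how far this storage can be reduced. Our setting has Gaussian noise of large variance $\sigma^2$, the quadratic score, and a mean in $[0,1)$ that is piecewise polynomial modulo one, of fixed degree $d$. All bounds below hold up to powers of $\log\sigma$. With unrestricted memory, an average segment length of $\sigma^2$ is enough to approach the oracle. We prove that every predictor with $S\le\sigma^2$ bits of memory needs an average segment length of $\sigma^2(\sigma^2/S)^{\lfloor d/2\rfloor+1}$, even with randomization and unlimited computation. For linear flows this bound is $\sigma^4/S$, and we show that it is attained. For quadratic flows we give an algorithm that needs length $\sigma^6/S$, so the exact exponent under polylogarithmic memory is six. For every fixed degree, $\sigma^2$ bits are necessary and sufficient to match the unrestricted predictor.**

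***Index Terms*—Change points; Frequency acquisition; Kinetic prediction; Lower bounds; Memory-sample tradeoffs; Parameter flows.**

## I. Introduction

A forecaster of a time-varying process must collect evidence about the current regime before that regime ends. If each observation carries little evidence, it matters how much of the past the forecaster can keep. Consider

$$Y_t=\theta_t+\sigma e_t,\qquad \theta_t=\{\kappa+\zeta t\},$$

where the $e_t$ are independent standard Gaussians, $\{\cdot\}$ is the fractional part, and $(\kappa,\zeta)$ changes at unknown times. For $\kappa,\zeta$ on a grid, these are the linear parameter flows of Ding, Zhou and Tarokh [1, Definition 6]. Their Algorithm 4 runs a fixed-share update [2] over all such flows and approaches the score of an oracle that knows $\theta_t$. With the tuning in their Theorem 4, it stores more than $T^2$ weights for horizon $T$. They also propose the same treatment for polynomial trends.

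A predictor that compares all candidates can identify a flow from about $\sigma^2$ observations, and so can tolerate a change about that often. We ask:

**(Q1)** How frequent can the changes be if only $S$ bits are carried from one observation to the next?

**(Q2)** Do linear and higher-degree trends remain comparable in difficulty when memory is scarce?

Methods that exchange memory for observation time are well known in signal processing. They include swept acquisition [3], semi-coherent searches [4], and phase differencing [5]. We are not aware of a matching lower bound that covers all streaming procedures for these signals.

Inference with finite memory goes back at least to Hellman and Cover [6]. The closest lower bounds fall into three groups.

- Communication arguments give tradeoffs for finding one weak coordinate or correlation among many [7]–[9]. Our bound for linear flows has the same form, and it may be possible to reach that case by such methods. They allow a referee to keep all messages, however. The dependence on the degree found here comes from the need to forget.
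- Raz's method [10] and its extension to noisy parities [11] treat independent random examples. Memory bounds for expert advice [12] choose the experts adversarially. In our problem both the design and the experts are fixed.
- Bounded independence plus noise is known to fool small-space programs [13], [14]. We borrow from Forbes and Kelley [14] the idea of cutting off a multilinear expansion at the time its degree first becomes too large. Their estimate adds the sizes of the resulting errors and grows with the number of states. Ours adds squared errors and grows with the logarithm of the number of states. Both changes are needed for sharp exponents.

**Contributions and outline:** Section II defines the problem. Section III gives a lower bound for every fixed degree. Section IV gives algorithms and combines the two sides. Up to logarithmic factors, the required average segment length is as follows.

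| Flow | Polylogarithmic memory | $S\le\sigma^2$ bits | Unrestricted |
|---|---|---|---|
| Linear | $\sigma^4$ | $\sigma^4/S$ | $\sigma^2$ |
| Quadratic | $\sigma^6$ | between $\sigma^6/S^2$ and $\sigma^6/S$ | $\sigma^2$ |
| Degree $d$ | at least $\sigma^{2\lfloor d/2\rfloor+4}$ | at least $\sigma^2(\sigma^2/S)^{\lfloor d/2\rfloor+1}$ | $\sigma^2$ |

This settles (Q1) for the linear flows of [1] and answers (Q2) in the negative. All proofs are in the Appendix.

## II. Background and Problem Setup

### A. Notation

We write $\mathrm e(x)=\exp(2\pi i x)$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer. Limits are taken as $\sigma\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on the degree $d$ and, where one is specified, a target accuracy $\delta$.

### B. Flows and predictors with bounded memory

**Definition 1** (Flow). *A flow of degree $d$ is a sequence $t\mapsto\{P(t)\}$, where $P$ is a real polynomial of degree at most $d$. The class $\mathcal F_d(T,M)$ consists of the sequences $\theta_1,\dots,\theta_T$ that can be cut into at most $M$ intervals, on each of which they agree with such a flow.*

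We observe $Y_t=\theta_t+\sigma e_t$ as above. After rescaling, this is the unit-variance Gaussian model of [1] with a parameter interval of length $1/\sigma$.

**Definition 2** ($S$-bit predictor). *An $S$-bit predictor, $S\ge1$, has a state $V_t$ taking at most $2^S$ values. The state $V_t$ is generated from $(V_{t-1},Y_t)$ by an arbitrary Markov kernel, which may depend on $t$. The prediction $\hat\theta_t$ is a function of $(t,V_{t-1})$.*

The predictor thus has a free clock, fresh randomness, and unlimited computation within a step. It may also know $T,M,d,\sigma$.

### C. Performance relative to the oracle

Under the quadratic score, the expected excess over the oracle at time $t$ is $\mathbb E(\hat\theta_t-\theta_t)^2$. Define

$$R_d(T,M,S,\sigma)=\inf_{S\text{-bit predictors}}\ \sup_{\theta\in\mathcal F_d(T,M)}\ \frac1T\sum_{t=1}^T\mathbb E(\hat\theta_t-\theta_t)^2 .$$

For a uniformly distributed $\theta_t$, the constant prediction $1/2$ has excess $1/12$. Fix $\delta\in(0,1/12)$. The *critical segment length* $n_d(\sigma,S)$ is the infimum of those $n$ for which $R_d(T,M,S,\sigma)\le\delta$ whenever $T\ge nM$.

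## III. Prediction with Bounded Memory: Lower Bound

**Theorem 1** (Memory against changes). *Fix $d\ge1$ and put $D=\lfloor d/2\rfloor+1$. Uniformly over $T,M,S$ satisfying*

$$\frac TM\le\frac{\sigma^2\max\{1,\sigma^2/S\}^{D}}{(\log\sigma)^{5D+2}},\tag{1}$$

*we have $R_d(T,M,S,\sigma)\ge 1/12-o(1)$.*

**Remark 1** (The hard instances). The change times in the proof are deterministic and may be revealed to the predictor. The flows are uniformly random polynomials modulo a prime. For $d=1$ they are the flows of [1, Definition 6] on a grid of prime size. On these instances, no predictor improves appreciably on ignoring the data.

**Remark 2** (Idea of the proof). Expand the likelihood ratio of the memory state, relative to an i.i.d. stream, in powers of the signal. For the first few orders $j$, the term of order $j$ has mean square at most about $(S/\sigma^2)^j$. This bound does not grow with the number of observations read. High-order terms can be very large, so we do not sum the series. Instead, we build a second data source whose state distribution is dominated by a positive modification of the first $D$ terms, outside an event of small probability. Its divergence from the true source grows by only about $\sigma^{-2}(S/\sigma^2)^D$ per step.

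## IV. Prediction with Bounded Memory: Achievability

### A. Algorithmic description

We restart the predictor at regular intervals, so it suffices to handle a single flow. Let

$$L=\lceil\sigma^2\log^2\sigma\rceil .$$

Algorithm 1 follows the familiar search-then-track design [3]. It combines its candidates by exponential weighting [15]. Time is numbered $1,\dots,L$ within each block.

**Algorithm 1** Prediction with a small pool of flows

**Input:** a finite set $\mathcal N$ of flows and an integer $K$. The initial *center* is the zero polynomial. In each block:

1. Form a pool from $K$ independent uniform members of $\mathcal N$ and a bounded number of neighbors of the center, specified in Lemma 5.
2. Keep the cumulative quadratic score of each pool member. Predict by their exponentially weighted mean, with learning rate $\lambda=\sigma^{-2}(\log\sigma)^{-1/2}$.
3. Let $\hat P$ be the polynomial of the member with the least final score. The next center is $\hat P(t+L)$, with coefficients reduced modulo one and rounded to multiples of $L^{-d}$.

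For quadratic flows, a net of all candidates has about $L^3$ members, and searching it in this way takes about $\sigma^8/S$ steps. We save a factor $\sigma^2$ by first locating the leading coefficient $\alpha$. As in bispectral analysis [16], the first two harmonics of the fractional part make a third-order statistic informative. The relevant identity is

$$P(u)-2P(v)+P(2v-u)=2\alpha(v-u)^2.\tag{2}$$

At scale $\ell$, divide time into frames of length $6\ell$. Within a frame let $I_1=(0,\ell]$, $I_2=(2\ell,3\ell]$, $I_3=(3\ell,6\ell]$, and $Z_t=Y_t-1/2$. For $w\in[0,1)$ define

$$\Gamma(w)=\ell^{-2}\sum_{u\in I_1,\,v\in I_2}Z_uZ_vZ_{2v-u}\,\mathrm e\big(-w(v-u)^2\big).$$

This statistic can be estimated without storing the frame. Draw $\phi$ uniformly from the multiples of $1/(12\ell)$ in $[0,1)$, and put $q(t)=wt^2/2+\phi t$. Form the three running sums

$$F_1=\sum_{t\in I_1}Z_t\,\mathrm e(-q(t)),\quad F_2=\sum_{t\in I_2}Z_t\,\mathrm e(2q(t)),\quad F_3=\sum_{t\in I_3}Z_t\,\mathrm e(-q(t)).$$

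Averaging over $\phi$ retains only the three-term progressions, so

$$\mathbb E_\phi[\ell^{-2}F_1F_2F_3]=\Gamma(w).\tag{3}$$

Let $c_0=1/(32\pi^3)$, let $B_0$ be a large absolute integer, and let $\mathcal G_\ell$ be the set of multiples of $1/(B_0\ell^2)$ in $[0,1)$. The *children* of $w\in\mathcal G_\ell$ are the four points of $\mathcal G_{2\ell}$ that round down to $w$.

**Algorithm 2** Locating $2\alpha$ modulo one

**Input:** a power of two $K\le L$. For $\ell=K,2K,4K,\dots$, ending with the first $\ell\ge L$:

1. Read $J=\lceil L^3\log^6\sigma/(\ell K)\rceil$ frames.
2. If $\ell=K$, store each frame in turn and accumulate the triple products separately for each lag $v-u$. This gives the average of $\Gamma(w)$ over the frames for all $w\in\mathcal G_\ell$.
3. If $\ell>K$, test only the children of the previous list. Estimate the same average through (3), using $K$ independent draws of $\phi$ per frame.
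4. Keep the tested points whose estimate has modulus at least $c_0/2$. Add the bounded set $\mathcal E_\ell$ of Lemma 6. Abandon the search if the list has more than $C\log\sigma$ points.

### B. Theoretical analysis

**Theorem 2** (Achievability). *Fix $d\ge1$ and $\delta\in(0,1/12)$. There is a constant $C$ such that, for all sufficiently large $\sigma$:*

*(i) $n_1(\sigma,S)\le C\sigma^4(\log\sigma)^5/S$ if $C\log\sigma\le S\le\sigma^2$;*

*(ii) $n_2(\sigma,S)\le C\sigma^6(\log\sigma)^{15}/S$ if $C\log^2\sigma\le S\le\sigma^2$;*

*(iii) $n_d(\sigma,S)\le C\sigma^2\log^2\sigma$ if $S\ge C\sigma^2\log^3\sigma$.*

Theorems 1 and 2 together give the following.

**Corollary 1** (Sharp exponents). *Fix $d\ge1$ and $\delta\in(0,1/12)$.*

*(i) If $C\log\sigma\le S\le\sigma^2$, then $n_1(\sigma,S)$ equals $\sigma^4/S$ up to powers of $\log\sigma$.*

*(ii) If $C\log^2\sigma\le S\le\sigma^{o(1)}$, then $n_2(\sigma,S)=\sigma^{6+o(1)}$.*

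*(iii) If $S\ge C\sigma^2\log^3\sigma$, then $n_d(\sigma,S)=\sigma^{2+o(1)}$. If $S\le\sigma^{2-\epsilon}$ for a fixed $\epsilon>0$, then $n_d(\sigma,S)\ge\sigma^{2+\epsilon D-o(1)}$.*

**Remark 3** (How far the kinetic predictor can be compressed). For linear flows with $T/M$ between $\sigma^2$ and $\sigma^4$, the least sufficient memory is $\sigma^4M/T$ bits, again up to logarithmic factors. It depends on the horizon only through the rate of changes, and it is proportional to that rate.

## V. Conclusion

For weak signals, memory determines how many changes a flow predictor can tolerate. All fixed degrees have critical length $\sigma^{2+o(1)}$ when memory is ample. With polylogarithmic memory, the exponent is four for linear flows and six for quadratic flows, and it grows at least linearly with the degree.

Two questions remain open. For quadratic flows, our bounds differ by a factor of about $S$. For $d\ge3$, we do not know the exact exponent even under polylogarithmic memory.

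## Appendix: Technical Proofs

### Proofs for Section III

The first lemma does not use the structure of flows. Let $Y_1,\dots,Y_n$ be independent under both $\mathbb P_0$ and $\mathbb P_1$. Suppose the law of $Y_t$ under $\mathbb P_1$ has density $1+\psi_t$ relative to its law under $\mathbb P_0$, where $|\psi_t|\le\rho\le1/16$. Let $V_t$ evolve as in Definition 2. The initial state is independent of the observations and has the same law under both measures.

Writing $\psi_t$ also for $\psi_t(Y_t)$, define $A_t^0=1$ and

$$A_t^j=\mathbb E_0\Big[\sum_{s_1<\dots<s_j\le t}\psi_{s_1}\cdots\psi_{s_j}\,\Big|\,V_t\Big],\qquad X_t=\sum_{j=1}^DA_t^j,\qquad W_t=\max_{1\le j\le D}|A_t^j|.$$

Call the state at time $t$ *bad* if $W_t>1/(8D)$, and *good* otherwise.

**Lemma 1.** *Let*

$$\beta=\rho^2\sum_{t=0}^{n-1}\mathbb E_0\big[(A_t^D)^2+W_t^2\,\mathbf 1\{W_t>1/(8D)\}\big].$$

*The total variation distance between the laws of $V_n$ under $\mathbb P_0$ and $\mathbb P_1$ is at most $\mathbb E_0|X_n|+C(\beta+\sqrt\beta)$, where $C$ depends only on $D$.*

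*Proof:* Under $\mathbb P_0$, given $V_{t-1}$, the earlier observations are independent of $(Y_t,V_t)$. Hence $A_t^j=\mathbb E_0[A_{t-1}^j+\psi_tA_{t-1}^{j-1}\mid V_t]$. Put

$$G_t=1+X_t-A_t^D,\qquad U_t=X_{t-1}+\psi_tG_{t-1}.$$

Then $X_t=\mathbb E_0[U_t\mid V_t]$, $X_0=0$, and $\mathbb E_0X_t=0$.

*Step 1: a positive substitute for $1+X_t$.* Define

$$\Phi(x)=\begin{cases}1+x,&x\ge-1/4,\\ 1/2+(x+3/4)^2,&-3/4\le x\le-1/4,\\ 1/2,&x\le-3/4.\end{cases}$$

This function is convex and at least $1/2$. Its derivative lies in $[0,1]$ and is $2$-Lipschitz. Set

$$\chi_t=\frac{\Phi'(X_t)G_t}{\Phi(X_t)}\,\mathbf 1\{|G_t|\le1/(4\rho)\}.$$

Then $|\chi_{t-1}\psi_t|\le1/2$, so $1+\chi_{t-1}\psi_t$ is a conditional probability density. Moreover,

$$\Phi(X_{t-1})(1+\chi_{t-1}\psi_t)\le\Phi(U_t)+4\rho^2G_{t-1}^2\,\mathbf 1\{|G_{t-1}|>1/(4\rho)\}.\tag{A.1}$$

If $|G_{t-1}|\le1/(4\rho)$, this is the tangent inequality for $\Phi$. Otherwise it follows from $\Phi(X_{t-1})\le\Phi(U_t)+\rho|G_{t-1}|$.

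At a good state, $|X_{t-1}|\le1/8$, $|G_{t-1}|\le9/8$ and $|U_t|\le1/4$. Thus $\Phi$ is linear between $X_{t-1}$ and $U_t$, and the last term of (A.1) vanishes. At a bad state, $1+|X_{t-1}|+|G_{t-1}|\le CW_{t-1}$. Since $\psi_t$ has conditional mean zero, Taylor's formula gives

$$\sum_{t=1}^n\mathbb E_0[\Phi(U_t)-\Phi(X_{t-1})]\le C\beta.\tag{A.2}$$

Let $H_t$ be the conditional expectation of the left side of (A.1) given $V_t$. By Jensen's inequality, $\mathbb E_0[\Phi(U_t)\mid V_t]-\Phi(X_t)\ge0$. Therefore

$$\sum_{t=1}^n\mathbb E_0\big(H_t-\Phi(X_t)\big)_+\le\sum_{t=1}^n\mathbb E_0[\Phi(U_t)-\Phi(X_t)]+C\beta\le C\beta.\tag{A.3}$$

The last step uses (A.2), telescoping, and $\mathbb E_0\Phi(X_n)\ge\Phi(0)=\Phi(X_0)$.

*Step 2: an auxiliary source.* Define a process $\mathbb Q$ with a flag that is initially active. If the flag is active at time $t-1$, draw $Y_t$ with density $1+\chi_{t-1}\psi_t$ and update the state as usual. Then keep the flag active with probability $\min\{1,\Phi(X_t)/H_t\}$. Once the flag is inactive, it stays so, and observations are drawn with density $1+\psi_t$. Here $X_t,\chi_t,H_t$ are the functions of the state already defined under $\mathbb P_0$.

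We claim that

$$\mathbb Q(\text{active at }t,\ V_t=v)\le\mathbb P_0(V_t=v)\,\Phi(X_t(v)).\tag{A.4}$$

This holds at $t=0$. If it holds at $t-1$, the active mass arriving at $v$ is at most $\mathbb P_0(V_t=v)H_t(v)$, and the flag rule gives (A.4). The mass deactivated at $v$ is at most $\mathbb P_0(V_t=v)(H_t(v)-\Phi(X_t(v)))_+$. By (A.3), the probability of ever becoming inactive is at most $C\beta$.

*Step 3: comparison with the true source.* Attach the same flag rule to $\mathbb P_1$. The two processes then differ only in the law of $Y_t$ while the flag is active. The Kullback–Leibler divergence of that step is at most its chi-square divergence, which is at most $2\rho^2(\chi_{t-1}-1)^2$. The chain rule and (A.4) yield

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_1)\le2\rho^2\sum_{t=0}^{n-1}\mathbb E_0\big[\Phi(X_t)(\chi_t-1)^2\big].$$

At a good state the integrand equals $(A_t^D)^2/(1+X_t)$. At a bad state it is at most $CW_t^2$. The divergence is therefore at most $C\beta$.

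By Pinsker's inequality and Step 2, every set $E$ of states satisfies

$$\mathbb P_1(V_n\in E)\le\mathbb E_0[\Phi(X_n)\mathbf 1\{V_n\in E\}]+C(\beta+\sqrt\beta).$$

The bound $|\Phi(x)-1|\le|x|$ completes the proof. ∎

We now specify the random flow. Choose a prime $p$ with $\sigma^{2D+2}<p\le4\sigma^{2D+2}$. Let $f$ be a uniformly random polynomial over $\mathbb F_p$ of degree at most $d$, and let $\theta_t=(f(t)\bmod p)/p$. This is a flow of degree $d$, and each $\theta_t$ has variance $(1-p^{-2})/12$.

**Lemma 2.** *Let $j,r\ge1$ be integers with $jr\le d<p$, let $n<p$, and let $a_1,\dots,a_j\in\mathbb F_p$ be nonzero. For any complex coefficients $c_s$, indexed by $1\le s_1<\dots<s_j\le n$,*

$$\Big\|\sum_sc_s\,\mathrm e\Big(\frac1p\sum_{i=1}^ja_if(s_i)\Big)\Big\|_{L^{2r}(f)}\le C\Big(\sum_s|c_s|^2\Big)^{1/2}.$$

*Proof:* Color the times independently and uniformly with $j$ colors. The sum equals $j^j$ times the average, over colorings, of the subsum in which each $s_i$ has color $i$. By the triangle inequality, it suffices to treat one such subsum $\Sigma$.

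Expand $\Sigma^r$. A term involves $m\le jr\le d$ distinct times $u_1,\dots,u_m$. Because of the coloring, each $u_l$ carries a coefficient $b_l$ equal to some $a_i$ multiplied by an integer in $[1,r]$. In particular, $b_l\ne0$. As a function of $f$, the term is the character with frequency

$$\xi_k=\sum_{l=1}^mb_lu_l^k,\qquad0\le k\le d.$$

Fix $\xi$ and the pattern of coincidences among the $jr$ times. This fixes the $b_l$. The equations for $k=1,\dots,m$ have Jacobian determinant

$$m!\prod_lb_l\prod_{l<l'}(u_{l'}-u_l)\ne0.$$

By Bézout's theorem, they have at most $m!$ nonsingular solutions. There are boundedly many patterns, so each frequency arises from at most $C$ terms. Parseval's identity and the Cauchy–Schwarz inequality give $\|\Sigma^r\|_2^2\le C(\sum_s|c_s|^2)^r$. ∎

Let $g_\theta$ be the density of $\mathcal N(\theta,\sigma^2)$ conditioned on $|y|\le\sigma\log\sigma$. Define

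$$\bar g=\frac1p\sum_{z=0}^{p-1}g_{z/p},\qquad\psi(z,y)=\frac{g_{z/p}(y)}{\bar g(y)}-1,\qquad\rho=\frac{3\log\sigma}{\sigma}.$$

On the support, $|\partial_\theta\log g_\theta(y)|\le2\log\sigma/\sigma$. For large $\sigma$ it follows that $|\psi|\le\rho$, and that $\theta\mapsto g_\theta(y)/\bar g(y)$ is $\rho$-Lipschitz on $[0,1]$. Also, $\psi$ has mean zero in $z$. Summation by parts therefore gives

$$\psi(z,y)=\sum_{0<|a|<p/2}h_a(y)\,\mathrm e(az/p),\qquad|h_a(y)|\le\frac{C\rho}{|a|},\qquad\int h_a\,\bar g=0.\tag{A.5}$$

Take $\mathbb P_0$ to be i.i.d. sampling from $\bar g$, and set $\psi_t=\psi(f(t),\cdot)$. The measure $\mathbb P_0$ does not depend on $f$.

**Lemma 3.** *Let $\tau=\rho^2S\log^2p$. For every $S$-bit predictor, every $t<p$, and all integers $j,r\ge1$ with $jr\le d$,*

$$\mathbb E_f\mathbb E_0|A_t^j|^{2r}\le C\tau^{jr}.$$

*Proof:* Fix a state $v$ with $\pi_v=\mathbb P_0(V_t=v)>0$. By (A.5), $A_t^j(v)$ is a sum over $a=(a_1,\dots,a_j)$ of expressions of the form in Lemma 2, with coefficients

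$$c_{a,s}=\mathbb E_0\Big[\prod_ih_{a_i}(Y_{s_i})\,\Big|\,V_t=v\Big].$$

We bound these by the standard argument for level-$j$ inequalities [17, Chapter 9].

Real martingale differences $\Delta_s$ satisfy $\|\sum_s\Delta_s\|_q^2\le(q-1)\sum_s\|\Delta_s\|_q^2$ for $q\ge2$ [18]. Apply this $j$ times, each time grouping terms by their last index and treating real and imaginary parts separately. For $\sum_s|b_s|^2=1$ we obtain

$$\Big\|\sum_sb_s\prod_ih_{a_i}(Y_{s_i})\Big\|_{L^q(\mathbb P_0)}\le Cq^{j/2}\prod_i\frac{\rho}{|a_i|}.$$

By Hölder's inequality, the conditional expectation of a variable given $V_t=v$ is at most $\pi_v^{-1/q}$ times its $L^q$ norm in modulus. Choose $q=q_v=2+\log(1/\pi_v)$ and maximize over $b$. This gives

$$\Big(\sum_s|c_{a,s}|^2\Big)^{1/2}\le Cq_v^{j/2}\prod_i\frac{\rho}{|a_i|}.$$

Lemma 2 and summation over $a$ now yield

$$\|A_t^j(v)\|_{L^{2r}(f)}\le C(\sqrt{q_v}\,\rho\log p)^j.$$

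Finally, $\mathbb P_0(\pi_{V_t}<2^{-S}e^{-x})\le e^{-x}$ for $x\ge0$. Hence $\mathbb E_0q_{V_t}^{jr}\le CS^{jr}$. ∎

**Proof of Theorem 1**

Cut the horizon into at most $M$ segments of length at most $\lceil T/M\rceil$. Use an independent copy of $f$ on each, with time counted from the start of the segment. The state at the start of a segment is independent of that segment's flow and noise. We may assume that predictions lie in $[0,1]$.

Consider a prediction made after $n$ observations of the current segment, so that $n\le T/M$. It suffices to show that the law of $V_n$ given $f$ is, on average over $f$, within $o(1)$ in total variation of a law that does not depend on $f$. The expected squared error is then at least $(1-p^{-2})/12-o(1)$.

Suppose first that $S>\sigma^2/\log^5\sigma$. Then (1) gives $n\le\sigma^2/\log^2\sigma$. The divergence of all $n$ observations from i.i.d. $\mathcal N(1/2,\sigma^2)$ is at most $n/(8\sigma^2)=o(1)$, and Pinsker's inequality applies.

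Otherwise $\tau\le CS\log^4\sigma/\sigma^2=o(1)$, and $n<p$. Replacing the Gaussian laws in this segment by $g_{\theta_t}$ costs at most $n\exp(-c\log^2\sigma)=o(1)$ in total variation. We apply Lemma 1 for each $f$.

Put $r_j=\lceil D/j\rceil$. For $j<D$ we have $D\le jr_j\le2D-2\le d$, and for $j=D$ we have $jr_j=D\le d$. Moreover,

$$(A_t^D)^2+W_t^2\,\mathbf 1\{W_t>1/(8D)\}\le C\sum_{j=1}^D|A_t^j|^{2r_j}.$$

Lemma 3 and (1) therefore give

$$\mathbb E_f\beta\le Cn\rho^2\tau^D\le C(\log\sigma)^{-D},\qquad\mathbb E_f\mathbb E_0|X_n|\le C\sqrt\tau.$$

Both bounds tend to zero. Lemma 1 finishes the proof. ∎

### Proofs for Section IV

We use Weyl's inequality in the following form; see [19, Proposition 4.3].

**(W)** For every $d$ and $\epsilon>0$ there is a $B$ with the following property. If $|\sum_{t=1}^N\mathrm e(\sum_{j\le d}r_jt^j)|\ge\epsilon N$, then some integer $1\le q\le B$ satisfies $\|qr_j\|_{\mathbb T}\le B/N^j$ for $1\le j\le d$.

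Each run of our algorithms lasts at most $\sigma^C$ steps. Except with probability $o(1)$, all observations in a run have modulus at most $\sigma^2$. All stored quantities are then polynomially bounded. Using $C\log\sigma$ bits for each makes the rounding errors in all scores, estimates and predictions $o(1)$, which the margins below absorb.

Put $\eta=\min\{1/12,\sqrt\delta/2\}$ and $\|x\|_L^2=L^{-1}\sum_{t=1}^Lx_t^2$. Nets refer to this norm.

**Lemma 4.** *Let $u_1,\dots,u_L$ be real and $B\ge1$. Consider the sequences $(\{u_t+Q(t)\})_{t\le L}$, where $\deg Q\le d$ and $|Q|\le B$ on $[1,L]$. This family contains an $\eta$-net whose size is bounded in terms of $d,B,\eta$ alone.*

*Proof:* We use Dudley's sampling argument [20]. Take $N$ members at mutual distances greater than $\eta$. Any two differ by more than $\eta/2$ at a fraction at least $\eta^2/2$ of the times. By random sampling, there are $m=O(\eta^{-2}\log(2N))$ times such that every pair differs by more than $\eta/2$ at one of them.

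Let $h=\lceil2/\eta\rceil$. The vectors $(\lfloor h(u_t+Q(t))\rfloor)_t$ at these times are distinct for the $N$ members. They are determined by the position of $Q$ relative to $O(mhB)$ hyperplanes in $\mathbb R^{d+1}$. Thus $N\le(CmhB)^{d+1}$, which bounds $N$. A maximal separated set is a net. ∎

Reduce the coefficients of a polynomial modulo one, and round the $j$th to a multiple of $L^{-j}$. Lemma 4 then shows that all flows of degree $d$ have an $\eta$-net of size $CL^{d(d+1)/2}$. Likewise, quadratic flows whose leading coefficient is known modulo one to within $L^{-2}$ have an $\eta$-net of size $CL$.

Call a block *locked* if its pool contains a flow within $\eta$ of the truth.

**Lemma 5.** *One can assign at most $C$ neighbors to each center so that the following holds along a single flow, for pools of size at most $\sigma^C$. Given that a block is locked, its expected average squared error is at most $\eta^2+o(1)$, and the next block is locked except with probability $\exp(-c\log^2\sigma)$.*

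*Proof:* Condition on the pool, whose members we denote by $\theta^{(i)}$. At time $t$ their scores lie in an interval of length $2|Y_t|+1$. By Hoeffding's lemma, the regret of exponential weighting is at most

$$\frac{C\log\sigma}{\lambda}+\frac\lambda8\sum_{t=1}^L(2|Y_t|+1)^2,$$

as in [15, Theorem 2.2]. Its expectation is $o(L)$. Convexity of the score gives the first claim.

Up to a term common to all members, the average score of member $i$ is $\|\theta^{(i)}-\theta\|_L^2$ plus a centered Gaussian of variance at most $4\sigma^2/L$. Except with probability $\exp(-c\log^2\sigma)$, all these Gaussians have modulus at most $\eta^2/2$. The winner $\hat P$ is then at squared distance at most $3\eta^2$ from the truth $P$, so

$$\frac1L\sum_{t=1}^L\cos2\pi\big(P(t)-\hat P(t)\big)\ge1-6\pi^2\eta^2\ge\frac12.$$

By (W), $P-\hat P=Q_0+Q$, where $Q_0\in q^{-1}\mathbb Z[t]$ for some $q\le C$, and $|Q|\le C$ on $[1,2L]$.

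After shifting time by $L$ and rounding, the truth differs from the new center by an element of $q^{-1}\mathbb Z[t]$ plus a polynomial bounded by $C$ on $[1,L]$. There are boundedly many choices for the first part modulo $\mathbb Z[t]$. Define the neighbors to be the union of the corresponding nets from Lemma 4. ∎

Now let $P$ have degree at most two, with coefficient $\alpha$ of $t^2$. Shifting time does not change $\alpha$. Let $w_\ell\in\mathcal G_\ell$ be $\{2\alpha\}$ rounded down. Let $\mu_\ell(w)$ be the average of $\mathbb E\Gamma(w)$ over the frames used at scale $\ell$.

**Lemma 6.** *(i) At most $C\log(2\ell)$ points $w\in\mathcal G_\ell$ satisfy $|\mu_\ell(w)|\ge c_0/4$.*

*(ii) There is a set $\mathcal E_\ell\subseteq\mathcal G_\ell$ of size at most $C$, independent of $P$, such that either $w_\ell\in\mathcal E_\ell$ or $|\mu_\ell(w_\ell)|\ge c_0$.*

*Proof:* (i) We can write $\mu_\ell(w)=\ell^{-1}\sum_{1\le h\le3\ell}r_h\,\mathrm e(-wh^2)$ with $|r_h|\le1$. For $B_0\ge18$, orthogonality gives

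$$\sum_{w\in\mathcal G_\ell}|\mu_\ell(w)|^4\le\frac{B_0}{\ell^2}\,\#\{1\le h_i\le3\ell:\ h_1^2+h_2^2=h_3^2+h_4^2\}\le C\log(2\ell).$$

Here we used the classical bound $\sum_{m\le x}r_2(m)^2\le Cx\log x$, where $r_2(m)$ counts representations as a sum of two squares. The claim follows.

(ii) By (2), the value of $\mathbb E\Gamma(\{2\alpha\})$ in any frame is the average of

$$\Psi(y)=\mathrm e(-y_1+2y_2-y_3)\prod_{i=1}^3(\{y_i\}-\tfrac12)$$

over the points $y=(P(u),P(v),P(2v-u))$, with $u\in I_1$ and $v\in I_2$. The $a$th Fourier coefficient of $\{y\}-1/2$ has modulus $1/(2\pi|a|)$ for $a\neq0$. Hence $|\int\Psi|=2c_0$.

The function $\Psi$ is Riemann integrable on the torus. So there are absolute constants $H,\epsilon>0$ with the following property. The average is within $c_0/2$ of $\int\Psi$, unless some nonzero integer vector $a$ with $|a_i|\le H$ satisfies

$$\Big|\sum_{u,v}\mathrm e\big(a_1P(u)+a_2P(v)+a_3P(2v-u)\big)\Big|\ge\epsilon\ell^2.$$

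Along lines in the directions $(1,0)$, $(0,1)$ and $(1,1)$, this phase has leading coefficient $\alpha$ multiplied by

$$a_1+a_3,\qquad a_2+4a_3,\qquad a_1+a_2+a_3,$$

respectively. These three integers cannot all vanish. Choose a direction for which the integer is nonzero. The square $I_1\times I_2$ splits into at most $2\ell$ lines in that direction, and one of them contributes at least $\epsilon\ell/2$ in modulus. By (W), $\|q\alpha\|_{\mathbb T}\le C/\ell^2$ for some $1\le q\le C$.

Such values of $\alpha$ produce only boundedly many grid points $w_\ell$, and we let $\mathcal E_\ell$ consist of them. For any other $\alpha$, every frame has $|\mathbb E\Gamma(\{2\alpha\})-\int\Psi|\le c_0/2$. Replacing $\{2\alpha\}$ by $w_\ell$ changes the expectation by at most $18\pi/B_0$. This is at most $c_0/2$ for large $B_0$. ∎

**Lemma 7.** *Algorithm 2 uses $O(K\log^2\sigma)$ bits and $O(L^3\log^7\sigma/K)$ observations. With probability $1-o(1)$, uniformly over quadratic flows, it is not abandoned and its final list contains $w_\ell$.*

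*Proof:* There are $O(\log\sigma)$ scales, each using $6\ell J=O(L^3\log^6\sigma/K)$ observations. The first scale stores $O(K)$ numbers. Each later scale stores $O(K)$ numbers for each of $O(\log\sigma)$ candidates. This proves the resource bounds.

Two distinct triples in $\Gamma(w)$ share at most one time index, and each triple meets at most $3\ell$ others. Since $\sigma^2\le L$ and $\ell\le2L$,

$$\operatorname{Var}\Gamma(w)\le C\ell^{-4}(\sigma^6\ell^2+\sigma^2\ell^3)\le CL^3/\ell^2.$$

Given $\phi$, the sums $F_1,F_2,F_3$ are independent, so

$$\mathbb E|\ell^{-2}F_1F_2F_3|^2\le C\ell^{-4}(\sigma^2\ell+\ell^2)^3\le CL^3/\ell.$$

By (3), the estimate from one frame has variance at most $CL^3/(\ell K)$ at every scale $\ell\ge K$. The average over $J$ frames has mean $\mu_\ell(w)$ and variance at most $C/\log^6\sigma$.

At the first scale, this average is a polynomial of degree three in independent Gaussians. Such a polynomial deviates from its mean by $x$ standard deviations with probability at most $C\exp(-cx^{2/3})$ [17, Chapters 9 and 11]. A union bound shows that all $B_0K^2$ estimates are within $c_0/8$ of their means, with probability $1-o(1)$.

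The later scales involve $O(\log^2\sigma)$ tests in total. Each candidate is chosen before the observations used to test it. Chebyshev's inequality gives the same accuracy for all of them, with probability $1-o(1)$.

On these events, Lemma 6(i) bounds the size of every list. Lemma 6(ii) and induction show that every list contains $w_\ell$, because $w_{2\ell}$ is a child of $w_\ell$. ∎

**Proof of Theorem 2**

Suppose a procedure has expected average squared error at most $\delta/2$ over $n_0$ steps of any single flow. Restart it every $n_0$ steps. At most $M$ runs contain a change or are incomplete, and each of these costs at most $n_0$. Hence $n_d(\sigma,S)\le2n_0/\delta$.

Suppose further that, outside an event of probability $o(1)$, the procedure starts a locked block after an expected time at most $t_0\le\sigma^C$. Take $n_0$ to be the least multiple of $L$ exceeding $8t_0/\delta$. Lemma 5 bounds the average error by $\delta/8+\eta^2+o(1)\le\delta/2$. It remains to bound $t_0$ and the memory.

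(i) Run Algorithm 1 with a net $\mathcal N$ of size at most $CL$ and $K=\lfloor cS/\log\sigma\rfloor$. The center, the indices of the sampled flows, and the scores fit in $S$ bits. Whatever the past, the fresh candidates lock a block with probability at least $cK/L$. Thus

$$t_0\le CL^2/K\le C\sigma^4(\log\sigma)^5/S.$$

(ii) Run Algorithm 2 with $K$ the largest power of two not exceeding $cS/\log^2\sigma$, predicting $1/2$ meanwhile. By Lemma 7, with probability $1-o(1)$, the coefficient $\alpha$ is within $L^{-2}$ modulo one of $w/2$ or $(w+1)/2$ for some $w$ in the final list. The compatible flows have a net of size $CL\log\sigma$, determined by the stored list. Algorithm 1, with one fresh candidate per block, locks in expected time $O(L^2\log\sigma)$. Since $K\le L$,

$$t_0\le CL^3(\log\sigma)^7/K\le C\sigma^6(\log\sigma)^{15}/S.$$

(iii) Store the first block, using $O(L\log\sigma)$ bits. Select the best member of a net of all flows of degree $d$, and use it to define the first center. The net has size polynomial in $\sigma$, so the proof of Lemma 5 shows that the second block is locked with probability $1-o(1)$. Continue with Algorithm 1 without fresh candidates. Here $t_0=L$. ∎
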